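# A short proof of the harmonic balance period formula for inter-coupled Goodwin oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Hori, Hara and Doyle studied identical three-stage Goodwin oscillators whose second species diffuses over a connected undirected graph. Their main theorem says that synchronized harmonic balance gives the period $2\pi/\sqrt{b_1b_2+b_1b_3+b_2b_3}$, where the $b_i$ are the degradation rates, and that two associated linear systems are marginally stable. We derive both assertions from one factorization of a cubic, with no lower bound on the coupling strength. We also show that a positive harmonic balance solution exists whenever the equilibrium is linearly unstable. The accompanying oscillation condition and a corrected synchronization condition are proved directly. A two-cell example shows that the correction is needed if all solutions are to synchronize.

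## I. Introduction

A tissue keeps time through many cellular clocks that exchange chemical signals. One would like to read the period of the shared rhythm from the reaction rates inside each cell.

The Goodwin oscillator, a three-stage negative feedback loop, is a standard setting for this question. For a single loop, the period was estimated by harmonic balance in [1], and an exact expression involving the unknown waveform was found in [2]. For networks, an oscillation criterion was given in [3], synchronization criteria in [4], [5], and a multivariable harmonic balance method in [6]. Wang, Hori, Hara and Doyle used this method to obtain the collective period [7, Theorem 2]. Their proof diagonalizes the open-loop and closed-loop transfer matrices and then appeals to the Routh–Hurwitz criterion for four families of polynomials. Their later paper [8], which also treats longer loops, keeps the decomposition and handles the two closed loops by separate modulus and graphical arguments.

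This paper replaces those separate tests by one observation. The two gains required by harmonic balance are the endpoints of the interval of stabilizing gains of a single cell, and diffusion widens that interval at both ends. A classical factorization of the cubic supplies the interval and the frequency together. The whole argument consists of Lemma 1 and the two paragraphs proving Theorem 2. It uses neither the Routh–Hurwitz criterion nor a graphical criterion.

The rest of the paper makes the setting complete. In particular, we verify that the required gains are attained by actual amplitudes, which is not checked in [7], [8]. Two statements of [7] also need qualification.

- The period formula concerns harmonic balance, as does its proof in [7]. As an exact formula for the nonlinear system it is false (Remark 3).
- The printed synchronization condition has $b_1$ and $b_2$ interchanged. We prove the corrected condition in Section III and refute the printed one in Section V. The period theorem needs neither version.

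## II. Model description and factorization

In dimensionless variables, a network of $N\ge2$ cells obeys

$$
\begin{aligned}
\dot X_1&=\vec f(X_3)-b_1X_1,\\
\dot X_2&=X_1-(b_2I+A)X_2,\\
\dot X_3&=X_2-b_3X_3 .
\end{aligned}\tag{1}
$$

Here $X_m=(x_{m,1},\dots,x_{m,N})^T$, the constants $b_1,b_2,b_3,p$ are positive, and $\vec f$ applies $f(x)=1/(1+x^p)$ to each entry. The coupling is $(Ax)_i=\sum_k a_{i,k}(x_i-x_k)$. We set $f(x)=1$ for $x<0$. This does not change the dynamics on the nonnegative orthant, which is forward invariant.

**Assumption 1.** The weights satisfy $a_{i,k}=a_{k,i}\ge0$ and define a connected graph.

This is assumed throughout. It gives $A\vec1=0$, where $\vec1=(1,\dots,1)^T$, and the eigenvalues of $A$ are $0=\upsilon_1<\upsilon_2\le\dots\le\upsilon_N$. We write $\varrho=\upsilon_2$.

Eliminating $X_1$ and $X_2$ turns (1) into

$$
L(d/dt)X_3=\vec f(X_3),\qquad L(s)=(s+b_1)(s+b_3)\big((s+b_2)I+A\big).\tag{2}
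$$

We have $L(s)\vec1=P(s)\vec1$, where

$$
P(s)=(s+b_1)(s+b_2)(s+b_3)=s^3+c_1s^2+c_2s+c_3 .
$$

Put $K=c_1c_2-c_3=(b_1+b_2)(b_1+b_3)(b_2+b_3)$. The factorization we use is

$$
P(s)+K=(s+c_1)(s^2+c_2).\tag{3}
$$

It immediately yields the familiar stability interval of a cubic.

**Lemma 1.** If $-K<g<c_3$, all roots of $P-g$ have negative real part. If $g<-K$, two roots have positive real part.

*Proof.* In both cases $P(0)-g>0$, so $P-g$ has a root $-r<0$. By (3), $g+K=(c_1-r)(r^2+c_2)$. The other two roots have product $(c_3-g)/r>0$ and sum $r-c_1$. Their real parts therefore have the sign of $-(g+K)$. ∎

## III. Conditions for oscillation and synchronization

**Definition 1.** System (1) is *Y-oscillatory* if all solutions are bounded for $t\ge0$ and, for almost every initial state, some coordinate has no limit as $t\to\infty$. It is *synchronized* if every solution satisfies $x_{3,i}(t)-x_{3,k}(t)\to0$ for all $i,k$.

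Let $x_0$ be the positive solution of $f(x_0)=c_3x_0$, and define

$$
\sigma=-f'(x_0)=pc_3^2x_0^{p+1}=pc_3\big(1-f(x_0)\big),\qquad R=\frac{\sigma}{K},\qquad \gamma=\sup_{x>0}|f'(x)| .
$$

These are the constants $R$ and $\gamma$ of [7]. The arithmetic–geometric mean inequality gives $K\ge8c_3$. Hence $R>1$ forces $p>8$, and then $f$ is $C^1$ on $\mathbb R$ with $-\gamma\le f'\le0$ and $\gamma<\infty$.

**Theorem 1.** If $R>1$, then (1) is Y-oscillatory. If in addition

$$
\varrho>-b_2+\frac{\gamma}{4b_1b_3},\tag{4}
$$

then (1) is synchronized, and for almost every initial state none of the $x_{3,i}$ converges.

*Proof.* There are three steps.

*Step I – Boundedness and the equilibrium.* System (1) is an exponentially stable linear cascade driven by the bounded input $\vec f(X_3)$, so its solutions are bounded. Equilibria correspond to solutions of $L(0)X_3=\vec f(X_3)$, one of which is $x_0\vec1$. Since $f$ is nonincreasing, the difference $d$ of two such solutions satisfies $d^TL(0)d\le0$. As $L(0)$ is positive definite, $d=0$. So there is a unique equilibrium $X^*$.

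*Step II – Oscillation.* On the invariant subspace where all cells agree, the Jacobian $J$ at $X^*$ has characteristic polynomial $P+\sigma$. By Lemma 1, $Jv=\lambda v$ for some $v\ne0$ and $\operatorname{Re}\lambda>0$.

Choose $0<\mu<\operatorname{Re}\lambda$ so that $2\mu$ is not a sum of two eigenvalues of $J$. The Lyapunov equation $J^TS+SJ=2\mu S+I$ then has a real symmetric solution $S$. It gives $2(\operatorname{Re}\lambda-\mu)v^*Sv=|v|^2$, so $q^TSq>0$ for some real vector $q$.

Let $W$ be the closed set of initial states whose forward orbits stay in a small closed ball about $X^*$. The difference $d$ of two such orbits satisfies $|\dot d-Jd|\le|d|/(2\|S\|)$, and hence

$$
\frac{d}{dt}(d^TSd)\ge2\mu\,d^TSd .
$$

Boundedness forces $d(0)^TSd(0)\le0$. Thus $W$ meets each line parallel to $q$ at most once, and it has measure zero by Fubini's theorem.

A convergent solution must tend to $X^*$, so it lies in $W$ at some integer time. The flow maps are $C^1$ diffeomorphisms. The initial states of convergent solutions therefore form a null set.

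*Step III – Synchronization.* Let $Q$ be the orthogonal projection onto $\vec1^{\perp}$, put $b=b_2+\varrho$, and set

$$
y_0=Q\vec f(X_3),\quad y_1=b_1QX_1,\quad y_2=b_1b\,QX_2,\quad y_3=b_1bb_3\,QX_3 .
$$

Then

$$
\dot y_1=b_1(y_0-y_1),\quad \dot y_2=by_1-(b_2I+A)y_2,\quad \dot y_3=b_3(y_2-y_3).\tag{5}
$$

The bounds on $f'$ give $(f(x)-f(z))^2\le-\gamma(f(x)-f(z))(x-z)$. Sum this over all pairs of cells, using $u^TQv=\frac1{2N}\sum_{i,k}(u_i-u_k)(v_i-v_k)$. The result is $y_0^Ty_3\le-\kappa|y_0|^2$, where $\kappa=b_1bb_3/\gamma>1/4$ by (4).

Take $V=|y_1|^2/b_1+2|y_2|^2/b+4|y_3|^2/b_3$. Since $y_2^TAy_2\ge\varrho|y_2|^2$,

$$
\begin{aligned}
\dot V&\le2y_1^T(y_0-y_1)+4y_2^T(y_1-y_2)+8y_3^T(y_2-y_3)\\
&=|y_0|^2+4y_0^Ty_3-|y_0-y_1+2y_3|^2-|y_1-2y_2+2y_3|^2\\
&\le-(4\kappa-1)|y_0|^2 .
\end{aligned}
$$

Hence $y_0\in L^2(0,\infty)$. An exponentially stable linear system with square integrable input has state tending to zero, so (5) gives $y_3\to0$.

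Finally, if one $x_{3,i}$ converges, then all do. The input of the stable cascade (1) then converges, and so does its state. By Step II this happens only for a null set of initial states. ∎

**Remark 1.** Step II is Lyapunov's instability argument applied to differences of solutions, and it replaces the appeal to [3] made in [7]. Condition (4) is the secant condition of [4], [5] for diffusion of the second species, and $V$ is an explicit diagonal Lyapunov function of the kind used in [9]. The condition printed in [7] is

$$
\varrho>-b_1+\frac{\gamma}{4b_2b_3},\tag{6}
$$

which corresponds to diffusion of the first species. It implies (4) when $b_1\ge b_2$, but it is not sufficient in general (Section V).

## IV. The collective period by harmonic balance

### A. The harmonic balance problem

Harmonic balance substitutes $x_{3,i}=\alpha_i+\beta_i\sin(wt+\phi_i)$, with $\alpha_i,\beta_i,w>0$, into (2) and matches the mean and the first harmonic. Write $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$. The describing functions, normalized as in [8], are the real numbers

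$$
\xi_i=\frac{\langle f(\alpha_i+\beta_i\sin\theta)\rangle}{\alpha_i},\qquad
\eta_i=\frac{2\langle f(\alpha_i+\beta_i\sin\theta)\sin\theta\rangle}{\beta_i}.
$$

Put $\Xi=\operatorname{diag}(\xi_i)$, $\Pi=\operatorname{diag}(\eta_i)$, $\vec\alpha=(\alpha_i)$ and $\vec\beta=(\beta_ie^{j\phi_i})$, where $j^2=-1$. The harmonic balance equations are

$$
L(0)\vec\alpha=\Xi\vec\alpha,\qquad L(jw)\vec\beta=\Pi\vec\beta .\tag{7}
$$

The associated linear systems are

$$
G_0(s)=(L(s)-\Xi)^{-1},\qquad G_1(s)=(L(s)-\Pi)^{-1}.
$$

These agree with the equations and systems of [7], which are written in terms of $H=L^{-1}$.

A solution of (7) is *synchronized* if $\alpha_i,\beta_i,\phi_i$ do not depend on $i$, and its *collective period* is $2\pi/w$. Following [6], [7], it is *marginally stable* if $G_0$ has a simple pole at $0$, $G_1$ has simple poles at $\pm jw$, and all their other poles have negative real part.

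### B. The period of the coupled oscillators

The next statement is the main theorem of [7], without its hypotheses on $R$ and $\varrho$.

**Theorem 2.** Under Assumption 1, every synchronized solution of (7) is marginally stable and has collective period

$$
T_{\rm collective}=\frac{2\pi}{\sqrt{b_1b_2+b_1b_3+b_2b_3}} .\tag{8}
$$

*Proof.* Here $\Xi=\xi I$ and $\Pi=\eta I$, so (7) reads $\xi=P(0)=c_3$ and $\eta=P(jw)$. By (3),

$$
\eta+K=(c_1+jw)(c_2-w^2).
$$

The left side is real. Hence $w^2=c_2$, which is (8), and $\eta=-K$. Thus $\eta$ and $\xi$ are the endpoints of the interval $(-K,c_3)$ in Lemma 1.

For $g\in\{\xi,\eta\}$, the poles of $(L-gI)^{-1}$ are the zeros of $\det(L-gI)=\prod_{k=1}^N(P_k-g)$, where $P_k$ is $P$ with $b_2$ replaced by $b_2+\upsilon_k$. Both $K$ and $c_3$ increase strictly with $b_2$. For $k\ge2$, therefore, $g$ lies inside the interval belonging to $P_k$, and Lemma 1 puts all roots of $P_k-g$ in the open left half plane. The remaining factor is

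$$
P-\xi=s(s^2+c_1s+c_2)\qquad\text{or}\qquad P-\eta=(s+c_1)(s^2+w^2).
$$

It has the required simple roots on the imaginary axis, and its other roots have negative real part. ∎

The oscillation condition ensures that there is a solution to which the theorem applies.

**Proposition 1.** If $R>1$, then (7) has a synchronized solution with $0<\beta\le\alpha/4$. In particular, its waveform is positive.

*Proof.* Take $w=\sqrt{c_2}$. We need amplitudes for which $\xi=c_3$ and $\eta=-K$.

For each $\beta\ge0$, the function $\alpha\mapsto c_3\alpha-\langle f(\alpha+\beta\sin\theta)\rangle$ is negative at $0$ and has derivative at least $c_3$. Its unique zero $\alpha(\beta)>0$ is continuous in $\beta$, with $\alpha(0)=x_0$. Along this curve $\xi=c_3$, and integration by parts gives

$$
\eta=2\langle f'(\alpha+\beta\sin\theta)\cos^2\theta\rangle\longrightarrow-\sigma<-K\qquad(\beta\to0).
$$

On the other hand, $0<f\le1$ gives $\beta|\eta|\le2c_3\alpha\le2$, so $\eta\to0$ as $\beta\to\infty$. Hence $\eta=-K$ for some $\beta>0$. At that point $8c_3\beta\le K\beta\le2c_3\alpha$. ∎

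**Remark 2.** In the scaling of [7], $b_i=\varsigma k_i$, where the $k_i$ are the physical degradation rates and $\varsigma$ is the unit of time. In physical units, (8) is therefore $2\pi/\sqrt{k_1k_2+k_1k_3+k_2k_3}$. Neither the synthesis rates nor the coupling weights appear.

**Remark 3.** Formula (8) cannot be strengthened to an exact statement about (1). The following argument is essentially Forger's [2]; see also [10]. Let $X_3=x(t)\vec1$ be a nonconstant nonnegative solution of (2) with period $T$. Multiplying $P(d/dt)x=f(x)$ by $\dot x$ and integrating gives

$$
\int_0^T\ddot x^2\,dt=c_2\int_0^T\dot x^2\,dt .
$$

Wirtinger's inequality yields $T\ge2\pi/\sqrt{c_2}$, with equality only if $x=\alpha+\beta\sin(\sqrt{c_2}\,t+\phi)$. In that case $f(x)=c_3\alpha-K(x-\alpha)$ on an interval. This is impossible, because $f$ is analytic, bounded and nonconstant on $(0,\infty)$. So the true period is strictly larger than (8).

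## V. A two-cell study

This section shows that (4) cannot be replaced by (6). Nothing above depends on it. The example uses a $2{:}1$ resonance between a growing mode and a damped mode, a mechanism familiar from wave interaction [11].

**Proposition 2.** There are parameters with $N=2$ and $R>1$, satisfying (6), for which (1) has a positive periodic solution with $x_{3,1}\not\equiv x_{3,2}$.

*Proof.* We construct the solution by perturbation.

*Step I – Parameters.* For small $\epsilon>0$, take

$$
p=6/\epsilon^2,\qquad x_0=2^{1/p},\qquad \ell=(3x_0\epsilon)^{-1/3},
$$

$$
b_1=b_3=\ell\epsilon,\qquad b_2=\ell/\epsilon,\qquad \varrho=2a_{1,2}=3\ell/\epsilon .
$$

Then $f(x_0)=1/3=c_3x_0$, $\sigma=4\ell^3/\epsilon$ and $R=2/(1+\epsilon^2)^2>1$. Since $|f'(x)|\le\min\{px^{p-1},p/(4x)\}\le p/2$, we also have $\gamma\le p/2<2p/(3x_0)=4b_2b_3\varrho$. So (6) holds.

*Step II – The resonant equations.* We seek $x_{3,i}=x_0(1+\epsilon^3u_i(\tau))$, where $\tau=\ell(1+\epsilon\delta)t$, $|\delta|<1$, and $u$ has period $2\pi$. Put $D=(1+\epsilon\delta)\,d/d\tau$ and $C=I+(\epsilon/\ell)A$. Use the expansion

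$$
\frac1{1+2e^z}=\frac13-\frac{2z}9+\frac{z^2}{27}+O(z^3)
$$

at $z=p\log(1+\epsilon^3u_i)=6\epsilon u_i+O(\epsilon^4)$. Equation (2) becomes

$$
\big[(D+\epsilon)^2(\epsilon D+C)+4\big]u=\epsilon\,h_\epsilon(u).\tag{9}
$$

Here $h_\epsilon$ acts entrywise. On any fixed complex disc it is analytic for small $\epsilon$, and $h_\epsilon(u)=4u^2+O(\epsilon)$ uniformly.

Write $u=(m+d,\,m-d)$. The matrix $C$ acts on $m$ as $\nu=1$ and on $d$ as $\nu=4$. The left side of (9) multiplies the $n$th Fourier coefficient by

$$
\Lambda_\nu(n)=(s+\epsilon)^2(\epsilon s+\nu)+4,\qquad s=jn(1+\epsilon\delta).
$$

At $\epsilon=0$ this vanishes only for $(\nu,|n|)=(1,2)$ and $(4,1)$. For these modes,

$$
\Lambda_1(2)=\epsilon(-8\delta-4j)+O(\epsilon^2),\qquad \Lambda_4(1)=\epsilon(-8\delta+7j)+O(\epsilon^2).
$$

Accordingly, put $(m,d)=(Me^{2j\tau}+\bar Me^{-2j\tau},\,2Z\cos\tau)+v$, where $M\in\mathbb C$, $Z\in\mathbb R$, and $v$ contains the nonresonant modes. Divide the two resonant equations by $\epsilon$. At $\epsilon=0$ and $v=0$ they read

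$$
(-8\delta-4j)M=4Z^2,\qquad(-8\delta+7j)Z=8MZ .
$$

For $Z\ne0$ they are equivalent to $M=7j/8-\delta$ and $Z^2=2\delta^2+7/8-3j\delta/4$. Thus $(M,Z,\delta)=(7j/8,\sqrt{7/8},0)$ is a solution with invertible real Jacobian.

*Step III – Persistence.* We work in the Banach algebra of absolutely convergent Fourier series. By Cauchy's estimates, $h_\epsilon(u)-4u^2$ is $O(\epsilon)$ in $C^1$ on its bounded sets.

On the nonresonant modes, $1/\Lambda_\nu(n)$ and its first two $\delta$-derivatives are bounded uniformly in $n$, $\delta$ and small $\epsilon$. For $|n|\le2$ this follows by continuity. For $|n|\ge3$ we have $|\Lambda_\nu(n)-4|\ge|s|^2\ge8$, and the $\delta$-derivatives of the product $\Lambda_\nu(n)-4$ are bounded by a constant times its modulus.

Dividing each nonresonant equation by $\Lambda_\nu(n)$ therefore gives $v=O(\epsilon)$, where the right side is small in $C^1$ as a function of $(v,M,Z,\delta)$. The whole system is thus a $C^1$-small perturbation of its limit at $\epsilon=0$. At the zero found in Step II, the derivative of that limit is block triangular and invertible. The contraction mapping theorem gives a nearby zero, with $Z\ne0$, for every small $\epsilon>0$.

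For fixed $\epsilon$, $|\Lambda_\nu(n)|$ grows like $|n|^3$, so $u$ is $C^3$ and yields a periodic solution of (1). This solution is positive, being the periodic response of a stable positive cascade to the positive input $\vec f(X_3)$. Since $Z\ne0$, the two cells differ. ∎

## VI. Conclusions

For identical Goodwin oscillators with symmetric, connected diffusion of the second species, the synchronized harmonic balance period and its marginal stability both follow from the factorization (3). The balancing gains are the endpoints of the stability interval of one cell, and every other network mode has a strictly wider interval. When $R>1$, these gains are attained by a positive waveform and the nonlinear network is Y-oscillatory. If (4) also holds, the network synchronizes. For nonconstant synchronized periodic solutions of the nonlinear equations, the harmonic balance period is a strict lower bound on the true period.
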